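# MATRICES THAT FORCE A BREAKDOWN OF THE LANCZOS BIORTHOGONALIZATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A breakdown of the Lanczos or biconjugate gradient method is usually blamed on the starting vectors. We ask when the matrix alone is responsible. For the usual choice $w_1=v_1$, in exact real arithmetic, we determine all nonsingular matrices and all steps at which a moment determinant vanishes for every right-hand side. These matrices are normal. Unless the step is the next to last, they are skew-symmetric, or they are shifted and scaled orthogonal matrices whose eigenvalues solve an explicit trigonometric equation. A matrix that is not skew-symmetric forces at most one breakdown, and not before the middle of the process. Near-breakdowns behave differently. For every order $n\ge8$ there are real matrices for which, whatever $v_1$ and $w_1$ are, the oblique projector is undefined or exceeds a prescribed norm at every step from $3$ to $n-3$.

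**1. Introduction.** In [12], Saad treats the method of Lanczos [7] and the biconjugate gradient method [2] as oblique projection methods for a real system $Ax=b$. Both starting vectors $v_1,w_1$ are taken proportional to the initial residual, and feasibility is expressed through two sequences of moment determinants. Commenting on an example of Wilkinson [13, p. 390], he remarks that a breakdown is not evidence of a defect in $A$, and he later mentions restarting as a remedy. This raises a question: for which matrices is a failure due to $A$ itself, so that no new start can avoid it?

Rutishauser [11] showed that exact breakdown of the biorthogonalization can always be avoided if $v_1$ and $w_1$ are chosen separately. The closest earlier work is that of Joubert [5]. He showed that with $w_1=v_1$ breakdown is confined to a null set of vectors in complex arithmetic, and that the same holds in real arithmetic for almost every matrix. He also found that real exceptions exist, an example being

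$$\begin{bmatrix}1&-1\\1&1\end{bmatrix}\oplus\begin{bmatrix}3&-1\\1&3\end{bmatrix}.\tag{1.1}$$

It is also well known that the biconjugate gradient method with $w_1=v_1$ fails at once on a skew-symmetric matrix. To our knowledge the exceptional set has not been determined. Our main purpose is to determine it, with no assumption of diagonalizability or of simple eigenvalues.

A second purpose is to ask the same question about near-breakdown, measured as in [12, § 5] by the angle between the left and right spaces. Dimension counts show that a complete reduction to tridiagonal form by a unitary similarity is in general impossible for $n\ge5$ [3], [8]. We consider each step separately, because look-ahead algorithms [4], [10] can skip steps. Breakdowns that no look-ahead can cure are known for particular starting vectors [9]. We obtain, for $n\ge8$, near-breakdowns at all steps $3\le m\le n-3$ and for all starting vectors.

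Section 2 fixes the notation and states the classification, which is proved in § 3. Near-breakdowns are studied in § 4. The last section gives examples and practical consequences. Arithmetic is exact throughout.

**2. The Lanczos method and its moment determinants.**

**2.1. Notation and feasibility.** Let $A$ be a real nonsingular $n\times n$ matrix. Its minimal polynomial is denoted by $\chi$, and $d=\deg\chi$. The right and left spaces are

$$K_m=\operatorname{span}[v_1,\dots,A^{m-1}v_1],\qquad L_m=\operatorname{span}[w_1,\dots,(A^T)^{m-1}w_1],$$

where $v_1$ is proportional to $b-Ax_0$. The approximation $x_m\in x_0+K_m$ is defined by $b-Ax_m\perp L_m$. For $\sigma=0,1$ put

$$D_k^\sigma=\det\big[(A^{\sigma+i+j}v_1,w_1)\big]_{i,j=0}^{k-1}.\tag{2.1}$$

These are the determinants of the matrices $M_k$ and $M_k'$ of [12]. We recall their role [12, § 2.4].

- The first $m$ pairs of Lanczos vectors exist if and only if $D_k^0\neq0$ for all $k\le m$.
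- In that case $x_m$ can be computed if and only if $D_m^1\ne0$.
- The biconjugate gradient method performs $m$ steps if and only if $D_k^0D_k^1\ne0$ for all $k\le m$.

A zero of $D_k^0$ is called a serious breakdown, and a zero of $D_k^1$ a pivot breakdown. For almost every $v_1$ the exact solution lies in $x_0+K_d$ and in no earlier space, so the relevant steps are $1\le k\le d$.

**2.2. Forced breakdowns.** Take $w_1=v_1=v$. Then $D_k^\sigma$ is a polynomial in $v\in\mathbb R^n$, so it vanishes either on a null set or everywhere. In the second case we write $D_k^\sigma\equiv0$ and say that $A$ *forces* a breakdown at step $k$. The following is our main result.

PROPOSITION 1. *Let $A$ be real and nonsingular, and let $w_1=v_1$, $1\le k\le d$ and $\sigma\in\{0,1\}$. Then $D_k^\sigma\equiv0$ if and only if $k$ is odd and one of the following holds.*

(a) *$\sigma=1$ and $A$ is skew-symmetric.*

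(b) *$k\ge3$, $A$ is normal and has no real eigenvalue, and there are $c\in\mathbb R$ and $\rho>0$ such that every eigenvalue has the form $c+\rho e^{i\theta}$ with*

$$\begin{aligned}\cos(k-1)\theta&=0&&\text{if }\sigma=0,\\ c\cos(k-1)\theta+\rho\cos k\theta&=0&&\text{if }\sigma=1.\end{aligned}\tag{2.2}$$

(c) *$k=d-1\ge3$, $A$ is normal and has no real eigenvalue, and every eigenvalue $\lambda$ satisfies*

$$\operatorname{Re}\big(\lambda^\sigma\chi'(\lambda)^2\big)=0.\tag{2.3}$$

In particular, a serious breakdown is forced at a step $k\le d-2$ exactly when $k$ is odd and

$$A=cI+\rho U,\qquad U^TU=I,\qquad U^{2k-2}=-I\tag{2.4}$$

for some real $c$ and $\rho>0$.

COROLLARY 1. *Let $A$ be real, nonsingular and not skew-symmetric, and let $w_1=v_1$. At most one of the $2d$ determinants $D_k^\sigma$, $k\le d$, vanishes identically. If one does, then $k\ge d/2+1-\sigma$.*

The bound is attained for both values of $\sigma$; see § 5.1.

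**3. Proof of the classification.**

**3.1. A more general left vector.** It costs nothing to take $w_1=Zv_1$, where $Z$ is real and $Z+Z^T$ is positive definite. This also covers preconditioning (§ 5.2). Write

$$\langle x,y\rangle=x^TZy,\qquad x,y\in\mathbb C^n.$$

This form is bilinear and need not be symmetric. It satisfies

$$\operatorname{Re}\langle x,\bar x\rangle>0\qquad(x\ne0).\tag{3.1}$$

The determinant $D_k^\sigma(v)$ is that of the bilinear form $\mathcal L(fg)$ on polynomials of degree less than $k$, where

$$\mathcal L(f)=\langle A^\sigma f(A)v,v\rangle .$$

Let $\lambda_1,\dots,\lambda_N$ be the distinct eigenvalues in the open upper half-plane. Put $q_i(z)=(z-\lambda_i)(z-\bar\lambda_i)$. For an eigenvector $x$ with eigenvalue $\lambda$, put $\omega(x)=\lambda^\sigma\langle x,\bar x\rangle$, which is nonzero.

PROPOSITION 2. *Let $w_1=Zv_1$ as above, and let $2\le k\le d$. Then $D_k^\sigma\equiv0$ if and only if the following three conditions hold.*

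(i) *$k=2l+1$ is odd, and $A$ is diagonalizable over $\mathbb C$ and has no real eigenvalue.*

(ii) *$\langle x,x\rangle=0$ for every eigenvector $x$, and $\langle x,y\rangle=0$ for eigenvectors $x,y$ whose eigenvalues are neither equal nor conjugate.*

(iii) *For every $j$, every eigenvector $x$ belonging to $\lambda_j$, and every set $S\subset\{1,\dots,N\}\setminus\{j\}$ of $l$ indices,*

$$\operatorname{Re}\Big(\omega(x)\prod_{i\in S}q_i(\lambda_j)^2\Big)=0.\tag{3.2}$$

*If these conditions hold and $k\ne d-1$, then the spectrum lies on a vertical line or on a circle centered on the real axis.*

Three lemmas are needed. We shall often restrict $A$ and the form to a real invariant subspace. This preserves (3.1), and it does not change $D_k^\sigma(v)$ for $v$ in the subspace.

If $u$ is a real vector with minimal polynomial $\chi$, and $\varphi$ is a real monic divisor of $\chi$, then $(\chi/\varphi)(A)u$ has minimal polynomial $\varphi$. Hence every such $\varphi$ is the characteristic polynomial of $A$ on some real cyclic subspace.

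The first lemma is a genericity argument of the kind used in [5], [11].

LEMMA 1. *If $k\le d$ and $D_k^\sigma\equiv0$, then $k$ is odd and $A$ has no real eigenvalue.*

*Proof.* Otherwise $\chi$ has a real divisor of degree $k$, and by restriction we may assume $n=d=k$. The matrix $A^\dagger=Z^{-1}A^TZ$ satisfies $\langle Ax,y\rangle=\langle x,A^\dagger y\rangle$ and is similar to $A$. Almost every real $v$ is therefore cyclic for both $A$ and $A^\dagger$. For such $v$, the matrix $[\langle A^{\sigma+j}v,(A^\dagger)^iv\rangle]$ represents a nondegenerate form in two bases. Thus $D_k^\sigma(v)\ne0$. □

**3.2. The next to last step.** Normality comes from the following special case.

LEMMA 2. *Suppose that $A$ has no real eigenvalue and that $n=d=k+1\ge4$. Then $D_k^\sigma\equiv0$ if and only if* (i)–(iii) *hold.*

*Proof.* A polynomial that vanishes on $\mathbb R^n$ vanishes on $\mathbb C^n$, so we may let $v$ be complex. Put

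$$C(z)=\operatorname{adj}(zI-A),\qquad \psi(z)=z^\sigma\langle C(z)v,v\rangle .$$

Cauchy's formula gives $\mathcal L(f)=\sum_\lambda\operatorname{Res}_\lambda(f\psi/\chi)$, where the sum runs over the distinct eigenvalues.

Choose eigenvectors $x_\lambda$ with $x_{\bar\lambda}=\bar x_\lambda$. Since $d=n$, the matrix $C(\lambda)$ has rank one. We may therefore write $C(\lambda)v=a_\lambda(v)x_\lambda$, where the linear form $a_\lambda$ has kernel $\operatorname{range}(\lambda I-A)$. With $b_\lambda(v)=\langle x_\lambda,v\rangle$ we have

$$\psi(\lambda)=\lambda^\sigma a_\lambda(v)b_\lambda(v),\qquad a_\lambda(x_\lambda)=\operatorname{tr}C(\lambda)=\chi'(\lambda),\qquad a_\lambda(x_\mu)=0\quad(\mu\ne\lambda).\tag{3.3}$$

*Step 1: a formula for the determinant.* Take $v$ outside the hyperplanes $a_\lambda=0$ and $b_\lambda=0$. Then $\psi$ has an inverse $u$ modulo $\chi$, with $\deg u<n$.

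For a polynomial $f$ of degree less than $n$, the sum of the residues of $f/\chi$ is the coefficient of $z^{n-1}$ in $f$. It follows that $\sum_\lambda\operatorname{Res}_\lambda(fg/\chi)$ is a nondegenerate form on polynomials modulo $\chi$. The same is then true of $\mathcal L(fg)$, so $D_n^\sigma(v)\ne0$.

It also follows that $\mathcal L(uz^i)=\delta_{i,n-1}$ for $0\le i<n$. Thus the coefficients of $u$ form the last column of the inverse of the $n\times n$ moment matrix. Applying Cramer's rule to the last of them gives

$$\frac{D_{n-1}^\sigma(v)}{D_n^\sigma(v)}=\sum_\lambda\operatorname{Res}_\lambda\frac u\chi=\sum_\lambda R_\lambda(v),\qquad R_\lambda=\operatorname{Res}_\lambda\frac1{\psi\chi}.\tag{3.4}$$

*Step 2: coincidences among the hyperplanes.* The forms $a_\lambda$ are left eigenvectors for distinct eigenvalues, so no two are proportional. Suppose that $a_\lambda$ is proportional to $b_\mu$. By (3.1), $b_\mu(x_{\bar\mu})\ne0$, and hence $a_\lambda(x_{\bar\mu})\neq0$. By (3.3),

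$$a_\lambda\text{ proportional to }b_\mu\quad\Longrightarrow\quad\mu=\bar\lambda\ \text{ and }\ \chi'(\lambda)\ne0.\tag{3.5}$$

In particular $a_\lambda$ is not proportional to $b_\lambda$, because $\lambda$ is not real.

*Step 3: $R_\lambda$ has a pole along $a_\lambda=0$.* Let $s$ be the multiplicity of $\lambda$. Expanding $1/\psi$ about $\lambda$ shows that $\psi(\lambda)^sR_\lambda$ is a polynomial in $v$. Where $\psi(\lambda)=0$, this polynomial equals a nonzero constant times $\psi'(\lambda)^{s-1}$. This settles the case $s=1$.

If $s\ge2$, differentiating $C(z)(zI-A)=\chi(z)I$ gives $C'(\lambda)(\lambda I-A)=-C(\lambda)$. The points of the hyperplane $a_\lambda=0$ are the vectors $v=(\lambda I-A)y$, and at such a point

$$\psi'(\lambda)=-\lambda^\sigma a_\lambda(y)\,b_\lambda\big((\lambda I-A)y\big).$$

Both factors are nonzero linear forms in $y$, the second because $b_\lambda$ is not proportional to $a_\lambda$. So $\psi'(\lambda)$ does not vanish identically on the hyperplane, and the pole is present.

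*Step 4: conclusion.* Suppose $D_{n-1}^\sigma\equiv0$. The pole of $R_\lambda$ must be cancelled by another term of (3.4), and $R_\mu$ is regular where $a_\mu b_\mu\neq0$. Hence $a_\lambda$ is proportional to some $b_\mu$. By (3.5), every eigenvalue is simple and $b_{\bar\lambda}$ is proportional to $a_\lambda$. In view of (3.3), this gives (i) and (ii).

Now assume (i) and (ii), and write a real vector as $v=\sum_j(\xi_jx_{\lambda_j}+\bar\xi_j\bar x_{\lambda_j})$. Then

$$a_{\lambda_j}(v)=\chi'(\lambda_j)\xi_j,\qquad b_{\lambda_j}(v)=\langle x_{\lambda_j},\bar x_{\lambda_j}\rangle\bar\xi_j .$$

If no $\xi_j$ is zero, (3.4) becomes

$$\frac{D_{n-1}^\sigma(v)}{D_n^\sigma(v)}=\sum_{j=1}^N\frac2{|\xi_j|^2}\operatorname{Re}\frac1{\omega(x_{\lambda_j})\chi'(\lambda_j)^2}.$$

This vanishes for all such $v$ if and only if each real part is zero. That is condition (iii), since $l=N-1$ and

$$\chi'(\lambda_j)^2=-4(\operatorname{Im}\lambda_j)^2\prod_{i\ne j}q_i(\lambda_j)^2.\tag{3.6}$$

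□

**3.3. Earlier steps.** When $k<d-1$ there are several sets $S$ in (3.2). The resulting conditions have a simple meaning in the hyperbolic geometry of the upper half-plane. Recall that its geodesics are the vertical half-lines and the semicircles centered on the real axis.

LEMMA 3. *If $1\le l\le N-2$ and* (iii) *holds, then $\lambda_1,\dots,\lambda_N$ lie on one geodesic.*

*Proof.* Take distinct indices $i,i',j$ and a set $S_0$ of $l-1$ further indices. Apply (3.2) to $S_0\cup\{i\}$ and to $S_0\cup\{i'\}$. The quotient of two nonzero imaginary numbers is real, so

$$\big(q_i(\lambda_j)/q_{i'}(\lambda_j)\big)^2\in\mathbb R.\tag{3.7}$$

The map $\phi(z)=(z-\lambda_j)/(z-\bar\lambda_j)$ sends the half-plane conformally onto the unit disc, and sends the geodesics through $\lambda_j$ to diameters. Moreover

$$\phi(\lambda_i)=q_i(\lambda_j)/|\lambda_i-\bar\lambda_j|^2 .$$

Thus (3.7) says that the angle at $\lambda_j$ of the hyperbolic triangle $\lambda_i\lambda_{i'}\lambda_j$ is a multiple of $\pi/2$. The same holds at the other two vertices. A nondegenerate triangle would then have three right angles, whereas its angle sum must be less than $\pi$. So any three of the points lie on a geodesic. Since two points determine a geodesic, they all do. □

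On a geodesic, condition (iii) simplifies for every $l\le N-1$. If $\lambda_j=c+\rho e^{i\theta_j}$ for all $j$, then $q_h(\lambda_j)=2\rho^2e^{i\theta_j}(\cos\theta_j-\cos\theta_h)$, and (3.2) is equivalent to

$$\operatorname{Re}\big(\omega(x)e^{i(k-1)\theta_j}\big)=0.\tag{3.8}$$

If $\operatorname{Re}\lambda_j=c$ for all $j$, then $q_h(\lambda_j)$ is real, and (3.2) is equivalent to

$$\operatorname{Re}\omega(x)=0.\tag{3.9}$$

**3.4. Completion of the proofs.**

*Proof of Proposition 2.* Suppose $D_k^\sigma\equiv0$. By Lemma 1, $k=2l+1\ge3$ and there is no real eigenvalue. Hence $d$ is even and $k+1\le d$.

If $\chi$ had a repeated quadratic factor, it would have a real divisor of degree $k+1\ge4$ containing that factor twice. Restriction to the corresponding cyclic subspace would contradict Lemma 2. This proves (i), and $d=2N$.

Now choose any $l+1\ge2$ of the $\lambda_j$ and any eigenvector for each. The real and imaginary parts of these vectors span a cyclic subspace of dimension $k+1$. Lemma 2, applied to all such subspaces, gives (ii) and (iii). If $k\ne d-1$, then $l\le N-2$, and Lemma 3 gives the last assertion.

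Conversely, assume (i)–(iii). If $k=d-1$, almost every real $v$ generates a cyclic subspace of dimension $d$. Lemma 2 gives $D_k^\sigma(v)=0$ for these $v$, and hence for all $v$.

If $k<d-1$, the $\lambda_j$ lie on a geodesic by Lemma 3. Write $v=\sum_j(x_j+\bar x_j)$ with $Ax_j=\lambda_jx_j$, and put $\omega_j=\lambda_j^\sigma\langle x_j,\bar x_j\rangle$. By (ii), every real polynomial $f$ satisfies

$$\mathcal L(f)=2\operatorname{Re}\sum_j\omega_jf(\lambda_j).$$

On a circle, (3.8) gives $\omega_je^{2il\theta_j}=i\tau_j$ with $\tau_j$ real. With $\zeta=(z-c)/\rho$ we obtain

$$\mathcal L(\zeta^r\,\zeta^{2l-s})=-2\sum_j\tau_j\sin(r-s)\theta_j,\qquad0\le r,s\le2l.$$

On a line, put $\zeta=z-c$. By (3.9), $\mathcal L$ vanishes on the even powers of $\zeta$, so the matrix $[\mathcal L(\zeta^r(-\zeta)^s)]_{r,s=0}^{2l}$ is skew-symmetric.

In both cases the form $\mathcal L(fg)$ is represented, in a suitable pair of bases, by a skew-symmetric matrix of odd order. Therefore $D_k^\sigma(v)=0$. □

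*Proof of Proposition 1.* We have $D_1^0=(v,v)\not\equiv0$, and $D_1^1=(Av,v)\equiv0$ exactly when $A$ is skew-symmetric.

For $k\ge2$ apply Proposition 2 with $Z=I$. The form is now symmetric. By polarization, (ii) says that $x^Ty=0$ for all eigenvectors whose eigenvalues are not conjugate. Equivalently, distinct eigenspaces are orthogonal in $\mathbb C^n$. Thus (i) and (ii) together say that $k$ is odd and that $A$ is normal without real eigenvalues.

Here $\omega(x)$ is a positive multiple of $\lambda^\sigma$. For $k=d-1$, condition (iii) is (2.3), by (3.6). For smaller $k$ it requires the $\lambda_j$ to lie on a geodesic. On a circle it is (3.8), which is (2.2). On a line it is (3.9). This is impossible for $\sigma=0$, and for $\sigma=1$ it says that the normal matrix $A$ is skew-symmetric. □

*Proof of Corollary 1.* Let $D_k^\sigma\equiv0$. Then (b) or (c) holds, and $d=2N\geq4$. In case (c), $k=2N-1\ge N+1$. In case (b), the left side of (2.2) is a polynomial of degree $k-1+\sigma$ in $\cos\theta$ with $N$ distinct roots. In both cases

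$$N+1-\sigma\le k\le2N-1.\tag{3.10}$$

Suppose also $D_{k'}^{\sigma'}\equiv0$, where $(k',\sigma')\ne(k,\sigma)$ and, without loss of generality, $\sigma'\ge\sigma$. If $k=k'=d-1$, then $\chi'(\lambda)^2$ and $\lambda\chi'(\lambda)^2$ are both nonzero and imaginary. This makes $\lambda$ real, a contradiction.

Otherwise the spectrum lies on a circle and (3.8) holds for both pairs. Put $r=k'-k$. It is even, and $|r|\le N-1$ by (3.10). Dividing the two imaginary quantities shows that $\lambda_j^{\sigma'-\sigma}e^{ir\theta_j}$ is real. So every $\theta_j\in(0,\pi)$ is a zero of

$$\sin r\theta\quad(\text{if }\sigma'=\sigma,\text{ when }r\ne0),\qquad c\sin r\theta+\rho\sin(r+1)\theta\quad(\text{if }\sigma'>\sigma).$$

Either function is $\sin\theta$ times a nonzero polynomial in $\cos\theta$ of degree at most $|r|<N$. It cannot have $N$ zeros in $(0,\pi)$. □

**3.5. The size of the exceptional family.** For $\sigma=0$ and given $k$, the spectra in case (b) form finitely many families with two parameters, $c$ and $\rho$. The next result shows that case (c) is strictly larger once $d\ge6$. It uses the residues of $1/\chi$ as coordinates, a familiar device in the theory of meromorphic differentials.

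PROPOSITION 3. *Let $N\ge2$. The real monic polynomials $\chi$ of degree $d=2N$ with simple nonreal roots that satisfy* (2.3) *for $\sigma=0$ form a nonempty manifold of dimension $N$.*

*Proof.* The equation $\cos(2N-2)\theta=0$ has $2N-2\ge N$ roots in $(0,\pi)$. Any $N$ of them give an example on the unit circle, by (3.6) and (3.8).

Put $c_j=1/\chi'(\lambda_j)$. The residues of $1/\chi$ sum to zero, so $\sum_j\operatorname{Re}c_j=0$. Map $\chi$, locally, to its coefficient of $z^{d-1}$ together with $(c_1,\dots,c_N)$. The source and target both have real dimension $2N$.

A variation $\eta$ in the kernel of the differential has degree at most $d-2$, and all residues of $\eta/\chi^2$ vanish. Hence $\eta/\chi^2=(p/\chi)'$ for a polynomial $p$ of degree less than $d$. At infinity $\eta/\chi^2=O(z^{-d-2})$, so $p/\chi=O(z^{-d-1})$. This forces $p=0$ and $\eta=0$.

The map is therefore a local diffeomorphism. In the new coordinates (2.3) reads $\operatorname{Im}c_j=\pm\operatorname{Re}c_j$, with locally constant signs because $c_j\ne0$. These are $N$ independent linear conditions. □

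**4. The angle between the left and right spaces.** We now let $v_1$ and $w_1$ be unrelated. When $D_m^0\ne0$, let $Q_m$ be the projector onto $K_m$ along $L_m^\perp$. By [12, Prop. 8], $\|Q_m\|=1/\cos\theta(L_m,K_m)$ in the Euclidean norm. A large value of $\|Q_m\|$ is a near-breakdown that no choice of bases in the two spaces can remove.

Two perfect steps are possible for every real $A$ that is not a multiple of $I$. If $A$ is symmetric, take for $v_1=w_1$ any nonzero vector that is not an eigenvector. Otherwise write $A=H+G$ with $H$ symmetric and $G\ne0$ skew-symmetric, and take an eigenvector $v$ of $H$ with $Gv\ne0$. Then $K_2=L_2=\operatorname{span}[v,Gv]$. In both cases $\|Q_1\|=\|Q_2\|=1$. The third step is different.

PROPOSITION 4. *Let $n\ge8$ and $\Gamma>0$, and prescribe $n$ distinct nonzero real eigenvalues. There is a real $n\times n$ matrix $A$ with these eigenvalues such that, for all $v_1,w_1\in\mathbb R^n$ and all $3\le m\le n-3$,*

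$$D_m^0=0\qquad\text{or}\qquad\|Q_m\|>\Gamma.\tag{4.1}$$

*Property* (4.1) *also holds for all real matrices in a neighborhood of $A$.*

Let $\Lambda$ be the diagonal matrix of the prescribed eigenvalues. Let $X_m$ be the set of $m$-dimensional subspaces $U\subset\mathbb C^n$ with $\dim(U+\Lambda U)\le m+1$. It is a closed subvariety of the Grassmannian. Dimensions of varieties below are complex dimensions.

LEMMA 4. $\dim X_m\le n-1$.

*Proof of lemma.* For $U\in X_m$ put $U_j=\{u:u,\Lambda u,\dots,\Lambda^ju\in U\}$. Then $\dim U_0/U_1\le1$, and $\Lambda$ induces an injection $U_j/U_{j+1}\to U_{j-1}/U_j$ for $j\ge1$. So the dimension drops by one at each stage until an invariant subspace $U_r$ is reached. If $r\ge1$, any $u\in U_{r-1}\setminus U_r$ gives

$$U=U_r+\operatorname{span}[u,\dots,\Lambda^{r-1}u].$$

There are finitely many invariant subspaces, and $u$ matters only up to a scalar factor. □

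*Proof of proposition.* For $3\le m\le n-3$, the Grassmannian has dimension

$$g=m(n-m)\ge3n-9\ge2n-1.$$

Put $h=\lfloor g/2\rfloor$. For a set $I=\{i_1<\dots<i_m\}$ let $e(I)=\sum_\nu(i_\nu-\nu)$. Let $p_I(U)$ be the minor in rows $I$ of a basis matrix of $U$; these minors are defined up to a common factor. Consider

$$Y_-=\{U:p_I(U)=0\text{ whenever }e(I)>h\},\qquad Y_+=\{U:p_I(U)=0\text{ whenever }e(I)\le h\}.$$

Every $U$ has a reduced echelon basis whose last nonzero entries lie in some set of rows $I$. Then $p_I(U)\ne0$, and the basis has $e(I)$ free entries. Thus $\dim Y_-\le h$. Using first nonzero entries, with $g-e(I)$ free entries, gives $\dim Y_+\le g-h-1$. Both sets therefore have codimension at least $n$.

We next move $X_m$ off these sets by the usual argument of general translation [6]. The group $GL_n(\mathbb C)$ acts transitively on the Grassmannian. By Lemma 4, the pairs $(W,U)$ with $U\in X_m$ and $WU\in Y_\pm$ form a set of dimension at most $(n-1)+(n^2-n)<n^2$. The matrices $W$ that occur lie in a proper algebraic subset. Real matrices are Zariski dense, so there is a real nonsingular $W$ such that, for every $m$ considered,

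$$WX_m\cap Y_-=\emptyset,\qquad W^{-T}X_m\cap Y_+=\emptyset .$$

By compactness there is $\gamma>0$ such that, for these $m$ and all $U\in WX_m$, $U'\in W^{-T}X_m$,

$$\max_{e(I)>h}|p_I(U)|\ge\gamma\max_I|p_I(U)|,\qquad\max_{e(I)\le h}|p_I(U')|\ge\gamma\max_I|p_I(U')|.\tag{4.2}$$

For $t>1$ define

$$A=\Sigma W\Lambda W^{-1}\Sigma^{-1},\qquad\Sigma=\operatorname{diag}(t,t^2,\dots,t^n).$$

Let $Q$ be any real projector of rank $m$ satisfying

$$\operatorname{rank}(AQ-QAQ)\le1,\qquad\operatorname{rank}(QA-QAQ)\le1.\tag{4.3}$$

Every Lanczos projector $Q_m$ is of this kind. By (4.3),

$$U=\Sigma^{-1}\operatorname{range}Q\in WX_m,\qquad U'=\Sigma\operatorname{range}Q^T\in W^{-T}X_m .$$

The principal minors of $Q$ of order $m$ sum to $1$. Hence $|\det Q_{JJ}|\ge\binom nm^{-1}$ for some $J$. The columns $J$ of $Q$ are then a basis of its range, and the rows $J$ give a basis of the range of $Q^T$. We may therefore take

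$$p_I(U)=t^{-e(I)}\det Q_{IJ},\qquad p_I(U')=t^{e(I)}\det Q_{JI}.$$

If $e(J)\le h$, the first inequality in (4.2) gives a set $I$ with $e(I)>e(J)$ and $|\det Q_{IJ}|\ge\gamma t|\det Q_{JJ}|$. If $e(J)>h$, the second gives a set $I$ with $e(I)<e(J)$ and $|\det Q_{JI}|\ge\gamma t|\det Q_{JJ}|$. No minor of order $m$ exceeds $\|Q\|^m$ in modulus, so

$$\|Q\|^m\ge\gamma t\Big/\binom nm .$$

For large $t$ this gives $\|Q\|>\Gamma$ for every $m$ considered.

Finally, the projectors of rank $m$ and norm at most $\Gamma$ form a compact set, and (4.3) is a closed condition on $(A,Q)$. The matrices admitting no such projector therefore form an open set. □

Replacing $A$ by $I+\varepsilon A$, $\varepsilon\ne0$, does not change $K_m$ or $L_m$. Matrices with property (4.1) thus exist arbitrarily close to the identity. The construction requires very ill-conditioned eigenvectors, and we give no estimate of $\gamma$. The result concerns the projectors and does not assert that the residuals are large.

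**5. Examples and practical consequences.**

**5.1. Examples.** The matrix (1.1) has the form (2.4) with $c=2$, $\rho=\sqrt2$ and $k=3$. Any two points of the upper half-plane lie on a geodesic. By (3.8) and (3.9), it is therefore the only matrix of order four that forces a serious breakdown, up to shift, scaling and orthogonal similarity.

For larger examples, define $S$ by $Se_j=e_{j+1}$ for $j<n$ and $Se_n=-e_1$. The matrix

$$A=(1+\nu)I-\nu S,\qquad\nu>0,$$

represents an implicit upwind step for the transport equation with antiperiodic boundary conditions. It is strictly diagonally dominant, and its condition number is at most $1+2\nu$. If $4$ divides $n$, it forces a serious breakdown at step $n/2+1$, by (2.4). If $n\equiv2\pmod4$, the matrix $S$ itself forces a pivot breakdown at step $n/2$. Since $d=n$ in both cases, the bounds of Corollary 1 are attained.

Periodic conditions also give an example. Let $C$ be the cyclic shift of order $n\ge5$, with $n\equiv1\pmod4$. Let $A$ be $I-C$ restricted to the vectors of mean zero. Then (2.2) holds with $\sigma=1$, $c=\rho=1$ and $k=(n+1)/2$. The biconjugate gradient method with $w_1=v_1$ cannot perform this step for any consistent right-hand side.

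For an instance of (c) that is not on a circle, take a real normal matrix with

$$\chi(z)=(z^4+4)(z^2+\beta),\qquad\beta=2\sqrt2-2 .$$

Condition (2.3) with $\sigma=1$ is automatic at $\pm i\sqrt\beta$. At $\pm1\pm i$ it reduces to $\beta^2+4\beta-4=0$. Hence $D_5^1\equiv0$.

**5.2. Remedies and preconditioning.** Restarting with $w_1=v_1$ does not remove a forced breakdown, since the same determinant vanishes for the new residual. Such breakdowns are nevertheless easy to pass. For every real nonsingular $A$ and almost every $v_1=w_1$, at most one of $D_1^0,\dots,D_d^0$ is zero, and it is not the last. This follows from Proposition 1 and Corollary 1; skew-symmetric matrices force no serious breakdown, by (3.9). One look-ahead step of length two [10] is then enough to complete the biorthogonalization. Forced pivot breakdowns occur only at odd steps, so steps of length two, as in [1], pass them too.

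With a preconditioner $P$, the usual biconjugate gradient algorithm with equal initial residuals amounts to the Lanczos method for $AP^{-1}$ with $w_1=P^{-T}v_1$. If $P+P^T$ is positive definite, Proposition 2 applies to $AP^{-1}$ with $Z=P^{-T}$. Let $d$ now be the degree of the minimal polynomial of $AP^{-1}$. A breakdown can be forced at a step $2\le k\le d-2$ only if all eigenvalues of $AP^{-1}$ are nonreal and lie on one vertical line or one circle.

There is no comparable general remedy for near-breakdown. On the matrices of Proposition 4, a look-ahead procedure that accepts step $m$ only when $\|Q_m\|\le\Gamma$ must skip every step from $3$ to $n-3$, however it is started or restarted.

## REFERENCES

[1] R. E. BANK AND T. F. CHAN, *An analysis of the composite step biconjugate gradient method*, Numer. Math., 66 (1993), pp. 295–319.

[2] R. FLETCHER, *Conjugate gradient methods for indefinite systems*, in Numerical Analysis, G. A. Watson, ed., Lecture Notes in Math. 506, Springer-Verlag, Berlin, 1976, pp. 73–89.

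[3] C. K. FONG AND P. Y. WU, *Band-diagonal operators*, Linear Algebra Appl., 248 (1996), pp. 185–204.

[4] R. W. FREUND, M. H. GUTKNECHT AND N. M. NACHTIGAL, *An implementation of the look-ahead Lanczos algorithm for non-Hermitian matrices*, SIAM J. Sci. Comput., 14 (1993), pp. 137–158.

[5] W. JOUBERT, *Lanczos methods for the solution of nonsymmetric systems of linear equations*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 926–943.

[6] S. L. KLEIMAN, *The transversality of a general translate*, Compositio Math., 28 (1974), pp. 287–297.

[7] C. LANCZOS, *Solution of systems of linear equations by minimized iterations*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 33–53.

[8] W. E. LONGSTAFF, *On tridiagonalization of matrices*, Linear Algebra Appl., 109 (1988), pp. 153–163.

[9] B. N. PARLETT, *Reduction to tridiagonal form and minimal realizations*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 567–593.

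[10] B. N. PARLETT, D. R. TAYLOR AND Z. A. LIU, *A look-ahead Lanczos algorithm for unsymmetric matrices*, Math. Comp., 44 (1985), pp. 105–124.

[11] H. RUTISHAUSER, *Beiträge zur Kenntnis des Biorthogonalisierungs-Algorithmus von Lanczos*, Z. Angew. Math. Phys., 4 (1953), pp. 35–56.

[12] Y. SAAD, *The Lanczos biorthogonalization algorithm and other oblique projection methods for solving large unsymmetric systems*, SIAM J. Numer. Anal., 19 (1982), pp. 485–506.

[13] J. H. WILKINSON, *The Algebraic Eigenvalue Problem*, Clarendon Press, Oxford, 1965.
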